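# Quantile Regression with Structural Shape Constraints and Unrestricted Heterogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

Economic theory restricts the shape of a structural function $g(\cdot,\varepsilon)$, whereas shape-constrained quantile regression restricts the conditional quantiles. Kono (2025) shows that convexity of the former need not pass to the latter. We ask whether such a restriction can still improve estimation.

We determine the minimax rate for the conditional quantile function under integrated absolute error. The structural functions are bounded and Lipschitz, the $d$ exogenous covariates have a density bounded above and below on a cube, and the heterogeneity is arbitrary. Under convexity the rate is $n^{-2/(d+4)}$ for every $d$, exactly as with an additive error. For restrictions of general order $s\ge1$, such as Hölder smoothness, we find the exact exponent. Heterogeneity does not slow the rate when $s<3$. For $d\ge2$ it does slow the rate once $s$ exceeds an explicit threshold. The estimator attaining these rates is not computationally practical.

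For $d\le2$ and a bounded conditional density, a sieve-free version of Kono's linear program attains the convex rate, up to a logarithm when $d=2$. It imposes convexity on upper-tail integrals of the quantile function. For $d\ge3$, no estimator can attain that rate from this constraint alone.

## 1 Introduction

Shape restrictions are among the few things that economic theory says about a response without fixing its functional form. Output has diminishing returns in each input, and cost is concave in factor prices. In the model $Y=g(Z,\varepsilon)$, these statements concern the function $g(\cdot,\varepsilon)$ of a single unit. They say nothing about how units differ, so $\varepsilon$ may be infinite-dimensional.

Kono (2025) develops a linear programming framework for shape-constrained quantile regression and asks when a restriction on $g$ may be imposed on the conditional quantiles. Lemma 3.1 of that paper shows that linear restrictions on first derivatives may be. Lemma 3.2 shows that convexity may not. This seems to leave two options. One can impose convex quantile curves, which is justified under a scalar monotone disturbance but is inconsistent in general. Or one can drop the restriction and lose the precision it was meant to provide.

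Our main result is that no precision need be lost in terms of rates. Suppose that the structural functions are bounded and Lipschitz, and that $Z$ is independent of $\varepsilon$ with a density bounded above and below on $[0,1]^d$. Measure error in $L^1$ over quantile levels and covariates. Under structural convexity or concavity, the minimax rate is $n^{-2/(d+4)}$ in every dimension. This is the rate of convex regression with an additive error. Nothing is assumed about the distribution of $\varepsilon$, and $Y$ need not have a conditional density.

This is one case of a general formula. Say that a restriction has order $s\ge1$ if its members admit piecewise polynomial approximation of order $s$ and it contains a Hölder ball of order $s$. Theorem 4.1 shows that the minimax exponent is then

$$\min\left\{\frac{s}{2s+d},\ \frac{(d+2)s-d}{2\,((2d+1)s-d)}\right\}.$$

The first entry is the usual regression exponent. It is strictly the smaller one whenever $s<3$, and when it is strictly smaller our bounds match up to constants. For $d\ge2$ and large $s$ the second entry takes over, and the bounds match up to logarithms.

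We also study how much of the gain can be obtained by constraining the reduced form. Structural convexity makes $z\mapsto\int_u^1Q(v\mid z)\,dv$ convex for every $u$. We prove a local converse for smooth quantile functions that satisfy this condition strictly and have strictly convex extreme curves. The condition is linear in the variable of Kono's program. With a bounded conditional density, the resulting estimator is rate optimal for $d=1$, and optimal up to a logarithm for $d=2$. For $d\ge3$, the condition permits no rate faster than $n^{-1/(d+1)}$. The rest of the gain comes from global implications of the structural model.

The mechanism is as follows. At resolution $1/N$ in the outcome, the conditional distribution can oscillate in $z$ on the scale $1/N$. A convex function, however, is typically affine at that resolution over much larger cubes, of side $N^{-1/2}$. Over such a cube the distribution is a mixture of thin plates with total mass one, and mixtures have sparse approximations. We use smoothness for small $N$ and sparsity for large $N$. The second exponent arises where the two bounds cross.

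Several lines of work are related. Hoderlein and Mammen (2007) connect first derivatives of quantiles to those of $g$. Dette et al. (2016) and Hausman and Newey (2016) use such connections to study demand under general heterogeneity. Wang et al. (2014) and Dai et al. (2023) impose curvature directly on quantile curves. The convexity of upper-tail integrals is due to Rockafellar and Uryasev (2000), and the linear program originates in Carlier et al. (2016).

Our loss is an average Wasserstein distance. Dombry et al. (2023) obtain the rate $n^{-1/(d+2)}$ when the conditional law is Lipschitz in that distance. To our knowledge, this is the best earlier guarantee that covers our convex model. Schmidt-Hieber and Zamolodtchikov (2024), Tang and Yang (2025), Park et al. (2026), and Chai et al. (2026) derive rates under regularity conditions on the conditional law itself. Structural convexity does not make its density, distribution function, or quantile curves differentiable.

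The proofs borrow several devices. Scale-by-scale estimation is common for Wasserstein loss (Niles-Weed and Berthet (2022)). We use the selection rule of Yatracos (1985), the entropy argument of Lorentz (1966), and Maurey's sampling lemma (Pisier (1981)). The plates have the scaling of curvelets (Candès and Donoho (2004)). The lower bound uses the link between random coefficients and the Radon transform (Beran et al. (1996)).

### 1.1 Motivating Example

A single quantile curve can reveal almost nothing about structural convexity. Fix $u\in(0,1)$ and $\lambda=1/(2\sqrt d)$. Let $m:[0,1]^d\to[-1/2,1/2]$ be any $\lambda$-Lipschitz function. Take a fine grid $z_1,\dots,z_K$ and put $p=(1-u)/(K-1/2)$. Let the structural function be

$$z\mapsto m(z_k)+\lambda\|z-z_k\|\quad\text{with probability }p,\qquad k=1,\dots,K,$$

and the constant $-1$ with the remaining probability $u-p/2$. Every realization is convex. Yet, for $|v-u|<p/2$,

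$$Q(v\mid z)=\min_k\{m(z_k)+\lambda\|z-z_k\|\},$$

which converges uniformly to $m$ as the grid is refined. Thus the conditional median, say, can be as irregular as any Lipschitz function. The faster rates below concern the quantile function as a whole and pool information across levels.

## 2 Structural Restrictions and Conditional Quantiles

### 2.1 The Model

We observe $n\ge2$ independent copies of $(Y,Z)$, where

$$Y=g(Z,\varepsilon),\qquad Z\in\mathcal Z:=[0,1]^d,\qquad \varepsilon\perp\!\!\!\perp Z.$$

Let $\mathcal L$ be the set of 1-Lipschitz functions from $\mathcal Z$ to $[-1,1]$, with the supremum norm. Other known bounds reduce to these by rescaling $Y$. A shape restriction is a known, nonempty, closed set $\mathcal G\subset\mathcal L$ that contains $g(\cdot,\varepsilon)$ almost surely. The law $\mu$ of $g(\cdot,\varepsilon)$ may be any Borel probability measure on $\mathcal G$.

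Write $F_\mu(y\mid z):=\mu\{g:g(z)\le y\}$, let $Q_\mu(u\mid z)$ be its quantile function, and let $\mathcal Q(\mathcal G)$ be the set of all $Q_\mu$.

**Assumption DN.** $Z$ has a density with values in $[1/\bar c,\bar c]$ on $\mathcal Z$.

Our estimators do not use this density, and our lower bounds hold even when it is known. The loss is

$$\|\hat Q-Q\|_1:=\int_{\mathcal Z}\int_0^1|\hat Q-Q|\,du\,dz=\int_{\mathcal Z}\int_{\mathbb R}|\hat F-F|\,dy\,dz.\tag{1}$$

For a class $\mathcal Q$, define $R_n(\mathcal Q):=\inf\sup_{Q\in\mathcal Q}\mathbb E\|\hat Q-Q\|_1$, where the infimum is over all estimators of the conditional distribution.

### 2.2 Implications of Structural Convexity

Let $\mathcal G^{\rm CVX}$ consist of the convex members of $\mathcal L$. Define

$$T(u,z):=\int_u^1Q(v\mid z)\,dv,\qquad S(z,y):=\mathbb E[(Y-y)_+\mid Z=z].$$

Call $Q$ *tail convex* if $T(u,\cdot)$ is convex for every $u\in[0,1]$. Let $\mathcal Q^{\rm TC}$ be the set of tail convex conditional quantile functions with $Q(u\mid\cdot)\in\mathcal L$ for all $u\in(0,1)$. The next lemma restates the observation of Rockafellar and Uryasev (2000).

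**Lemma 2.1.** *For outcomes in $[-1,1]$, $Q$ is tail convex if and only if $S$ is jointly convex. Moreover, $\mathcal Q(\mathcal G^{\rm CVX})\subset\mathcal Q^{\rm TC}$.*

A strict version of tail convexity is locally sufficient.

**Proposition 2.2.** *Let $Q$ be infinitely differentiable, with $D_uQ>0$, for $u\in[0,1]$ and $z$ near $z_0$. Suppose that $D_z^2T(u,z_0)$ is positive definite for $u\in[0,1)$ and that $D_z^2Q(u\mid z_0)$ is positive definite for $u\in\{0,1\}$. Then, on some ball around $z_0$, $Q$ is the conditional quantile function of a random convex function.*

## 3 Shape-Constrained Estimation

### 3.1 Class of Shape Restrictions

Fix $s\ge1$ and put $r:=\lceil s\rceil-1$. Let $\mathcal P_l$ be the space of functions that, on each dyadic cube of side $2^{-l}$, are polynomials of degree at most $r$ in each coordinate. The first assumption below gives the upper bound, and the second gives the lower bound.

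**Assumption AP.** There is $M<\infty$ such that $\inf_{p\in\mathcal P_l}\|g-p\|_{L^1(\mathcal Z)}\le M2^{-ls}$ for all $g\in\mathcal G$ and $l\ge0$.

**Assumption HB.** There are $g_0$ and $\kappa>0$ such that $g_0+f\in\mathcal G$ for every infinitely differentiable $f$ with $\|f\|_{C^s}\le\kappa$.

**Example 1** (Curvature)**.** Suppose that each $g\in\mathcal G$ is convex or concave along every coordinate line. Then Assumption AP holds with $s=2$. Indeed, along such a line the slope has total variation at most 2, so linear interpolation with mesh $h$ has $L^1$ error at most $2h^2$. The orthogonal projection onto $\mathcal P_l$ is a composition of $d$ univariate projections, each bounded in $L^1$. Its error is therefore at most a constant times the sum of the univariate errors.

Assumption HB holds for $\mathcal G^{\rm CVX}$ with $g_0(z)=\|z\|^2/(8d)$. It holds for the increasing concave members of $\mathcal L$ with $g_0(z)=\sum_k(3z_k-z_k^2)/(8d)$. It then also holds for any larger class, such as the one defined by diminishing returns in each input separately.

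**Example 2** (Monotonicity)**.** The coordinatewise increasing members of $\mathcal L$ satisfy both assumptions with $s=1$.

**Example 3** (Smoothness)**.** For any $M_0>0$, the class $\{g\in\mathcal L:\|g\|_{C^s}\le M_0\}$ satisfies both assumptions, by Taylor's theorem.

### 3.2 The Estimator

We split the distribution function into frequency bands in $y$. Let $\mathbb T:=\mathbb R/2\pi\mathbb Z$, and let $w$ be the periodic indicator of $[0,\pi)$. Then $\mathbf 1\{t\le y\}=w(y-t)$ for $t,y\in[-1,1]$. By Jackson's theorem there are trigonometric polynomials $w_N$ of degree at most $N$ with $\|w-w_N\|_{L^1(\mathbb T)}\le C/N$.

From now on $N$ ranges over $1,2,4,\dots$. Put $k_N:=N(w_N-w_{N/2})$, with $w_{1/2}:=0$. Then $\|k_N\|_1\le C$. Bernstein's inequality and Parseval's identity give

$$\|D^mk_N\|_1\le CN^m\ \ (m\ge0),\qquad\|k_N\|_2\le CN^{1/2},\qquad\|Dk_N\|_2\le CN^{3/2},\tag{2}$$

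with $C$ absolute. See DeVore and Lorentz (1993) for the Jackson and Bernstein inequalities. Define

$$f_{N,\mu}(z,y):=\int k_N(y-g(z))\,d\mu(g)=\mathbb E[k_N(y-Y)\mid Z=z].$$

The kernels telescope, so

$$\Big\|F_\mu-\sum_{N\le n}N^{-1}f_{N,\mu}\Big\|_{L^1(\mathcal Z\times[-1,1])}\le C/n.\tag{3}$$

Let $\mathcal F_N$ be the set of all $f_{N,\mu}$. Let $H_N(\eta)$ be the logarithm of the smallest size of an $\eta$-net of $\mathcal F_N$ in $L^1(\mathcal Z\times\mathbb T)$ with points in $\mathcal F_N$. The estimator has three steps.

1. For each $N\le n$, choose $\eta_N\ge1/n$ that minimizes $\eta+\sqrt{H_N(\eta)/n}$ up to a factor of two. Let $\mathcal N_N$ be a smallest $\eta_N$-net.

2. Let $\hat f_N$ minimize $\max_t|\Delta_n(f,t)|$ over $f\in\mathcal N_N$. Here $t$ ranges over the functions $\operatorname{sign}(f_1-f_2)$ with $f_1,f_2\in\mathcal N_N$, and
$$\Delta_n(f,t):=\frac1n\sum_{i=1}^n\int_{\mathbb T}t(Z_i,y)\,\big(k_N(y-Y_i)-f(Z_i,y)\big)\,dy.$$

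3. Let $\hat\mu$ minimize $\|F_\mu-\sum_{N\le n}N^{-1}\hat f_N\|_{L^1(\mathcal Z\times[-1,1])}$ to within $1/n$. Set $\hat Q_n:=Q_{\hat\mu}$.

The last choice can be made from a countable dense family, so it is measurable. The estimate has no quantile crossings and is generated by structural functions in $\mathcal G$. The nets can be exponentially large, so the procedure serves to establish what is statistically possible.

### 3.3 A Linear Program for Convexity

Under convexity there is a simpler candidate. Let $\sigma(\cdot,z)$ be the antiderivative of $Q(\cdot\mid z)$ with mean zero, so that $T(u,z)=\sigma(1,z)-\sigma(u,z)$. Consider

$$\inf_{\psi,\sigma}\ \frac1n\sum_{i=1}^n\psi_i\quad\text{s.t.}\quad\begin{cases}uY_i\le\psi_i+\sigma(u,Z_i),\\ \sigma(\cdot,z)\text{ is convex with mean zero},\quad D_u\sigma(u,\cdot)\in\mathcal L,\\ \sigma(1,\cdot)-\sigma(u,\cdot)\text{ is convex},\end{cases}\tag{4}$$

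where $\sigma$ is continuous, the constraints hold for all $u,z,i$, and $D_u$ is the left derivative. This is the program of Kono (2025) without the sieve, and with covariate convexity moved from $D_u\sigma$ to $\sigma(1,\cdot)-\sigma(u,\cdot)$.

Let $\rho_u$ be the check function. Since $\sigma(0,z)=-\int_0^1(1-u)Q(u\mid z)\,du$, we have

$$\max_u\{uy-\sigma(u,z)\}=\int_0^1\rho_u(y-Q(u\mid z))\,du+y/2.$$

Thus (4) minimizes integrated check loss over $\mathcal Q^{\rm TC}$. That class is compact in $C(\mathcal Z,L^1[0,1])$ by the Arzelà–Ascoli theorem, so a minimizer exists. Let $\hat Q_n^{\rm LP}$ be any measurable minimizer.

## 4 Asymptotic Properties

### 4.1 The Minimax Rate

Define

$$\alpha:=\frac{s}{2s+d},\qquad\gamma:=\frac{(d+2)s-d}{2\,((2d+1)s-d)}.$$

**Theorem 4.1.** *Let $d\ge1$, $s\ge1$, and $\mathcal G\subset\mathcal L$, and suppose that Assumption DN holds.*

*(i) Under Assumption AP,*
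$$\sup_{Q\in\mathcal Q(\mathcal G)}\mathbb E\|\hat Q_n-Q\|_1\le C\big(n^{-\alpha}+(\log n)^Cn^{-\gamma}\big).$$

*(ii) Under Assumption HB, $R_n(\mathcal Q(\mathcal G))\ge c\,(n^{-\alpha}+n^{-\gamma})$.*

The bound $n^{-\alpha}$ already holds for additive errors, as in Stone (1982). The bound $n^{-\gamma}$ comes from heterogeneous slopes. For $d\ge2$, the two exponents are equal at

$$s_*(d):=\frac{d\,\big(d+2+\sqrt{d^2-4d+12}\big)}{4(d-1)}.$$

Put $s_*(1):=\infty$.

**Corollary 4.2.** *Suppose that Assumptions DN, AP, HB hold. If $s<s_*(d)$, then $R_n(\mathcal Q(\mathcal G))\asymp n^{-s/(2s+d)}$. If $s>s_*(d)$, then $\gamma<\alpha$ and $R_n(\mathcal Q(\mathcal G))=n^{-\gamma+o(1)}$. We have $s_*(d)\ge3$, with equality only at $d=3$. In particular, under Assumption DN,*

$$R_n(\mathcal Q(\mathcal G^{\rm CVX}))\asymp n^{-2/(d+4)}\quad\text{for every }d\ge1.$$

With two covariates, for example, $s_*=2+\sqrt2$. At $s=4$, heterogeneity lowers the exponent from $2/5$ to $7/18$.

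### 4.2 Rates under Tail Convexity

With one or two covariates, the linear program recovers the convex rate, up to a logarithm in the second case. It needs no bandwidth or sieve dimension.

**Theorem 4.3.** *Suppose that Assumption DN holds, that $Q\in\mathcal Q^{\rm TC}$, and that $Y$ has a conditional density bounded by $\bar f$. Then*

$$\mathbb E\|\hat Q_n^{\rm LP}-Q\|_1\le\begin{cases}Cn^{-2/5}&(d=1),\\ Cn^{-1/3}(\log n)^{2/3}&(d=2).\end{cases}$$

The restriction to $d\le2$ is essential. Let $\mathcal Q^{\rm loc}$ consist of the members of $\mathcal Q^{\rm TC}$ that have conditional density at most $3/2$ and satisfy the hypotheses of Proposition 2.2 at every interior point of $\mathcal Z$.

**Theorem 4.4.** *Under Assumption DN, $R_n(\mathcal Q^{\rm TC})\ge R_n(\mathcal Q^{\rm loc})\ge cn^{-1/(d+1)}$.*

For $d\ge3$ this is slower than $n^{-2/(d+4)}$. Every member of $\mathcal Q^{\rm loc}$ is generated by convex structural functions near each interior point. Knowing that one convex model generates the data on all of $\mathcal Z$ therefore improves the minimax risk by a power of $n$.

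## 5 Concluding Remarks

A structural shape restriction can fail to pass to the conditional quantiles and still deliver its usual rate for estimating them. In the bounded Lipschitz model this is so for every restriction of order below three. For convexity, the constraint that belongs in the linear program is tail convexity, which yields the full gain only for $d\le2$.

Our loss averages over quantile levels and covariates, and we do not obtain rates at a fixed level or confidence sets. A logarithmic gap remains for $s\ge s_*(d)$. We have not analyzed discretizations of (4). The main practical question left open is whether the convex rate for $d\ge3$ can be attained in polynomial time.

## A Notation

The constants $c,C>0$ may change from line to line. They depend only on $d,s,M,\kappa,\bar c,\bar f$. We write $a\asymp b$ if $ca\le b\le Ca$. A prime denotes transposition, and $\succeq$ is the positive semidefinite order. The norm $\|f\|_{C^s}$ is the sum of the supremum norms of the derivatives of order at most $r$ and the $(s-r)$-Hölder seminorms of those of order $r$.

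The center of a cube $\Gamma$ is $z_\Gamma$. The orthogonal projection onto $\mathcal P_l$ is $\Pi_l$. By scaling, it is bounded in $L^1$ and $L^\infty$ on each cube, uniformly in $l$. Hence, under Assumption AP, each $g\in\mathcal G$ and each dyadic cube $\Gamma$ of side $2^{-l}$ satisfy

$$\|g-\Pi_lg\|_1\le C2^{-ls},\qquad\sup_{\Gamma}|\Pi_lg-g(z_\Gamma)|\le C2^{-l}.\tag{5}$$

## B Entropy and Approximation Scheme

The upper bound rests on two estimates of $H_N$. In both, Assumption AP holds, $N\le n$, and $1/n\le\eta\le1$. A net with arbitrary centers can be replaced by one inside $\mathcal F_N$ at the cost of doubling its radius.

### B.1 Linear Approximation

**Lemma B.1.** *For every integer $m\ge s$, with $C$ independent of $m$,*

$$H_N(C\eta)\le Cm^{d+1}\big[N(N/\eta)^{d/s}+N^{1+d}\eta^{-d/m}\big].$$

*Proof.* Let $V_l$ be spanned by the functions $\mathbf 1_\Gamma(z)p(z)\tau(y)$, where $\Gamma$ is dyadic of side $2^{-l}$, $p$ has degree at most $mr$ in each coordinate, and $\tau$ is a trigonometric polynomial of degree at most $N$. These spaces are nested, and $\dim V_l\le Cm^dN2^{ld}$.

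By (2) and (5), replacing $g$ with $\Pi_lg$ changes $k_N(y-g(z))$ by at most $CN2^{-ls}$ in $L^1$. On each $\Gamma$, replace $k_N(y-\Pi_lg(z))$ in turn with

$$\sum_{j<m}\frac{(g(z_\Gamma)-\Pi_lg(z))^j}{j!}\,D^jk_N(y-g(z_\Gamma)).$$

The resulting function belongs to $V_l$. The Taylor remainder has $L^1$ norm at most $\|D^mk_N\|_1(C2^{-l})^m$. Integrating over $\mu$, each $f\in\mathcal F_N$ has an approximation $v_l\in V_l$ with

$$\|f-v_l\|_1\le a_l:=C\big[N2^{-ls}+(CN2^{-l})^m\big].$$

Enlarge $C$ so that $\|f\|_1\le a_0$. Let $L\ge0$ be the first index with $a_L\le\eta$. Then $2^L\le C[(N/\eta)^{1/s}+N\eta^{-1/m}]$.

Put $v_{-1}=0$. Since $a_{l-1}\le2^ma_l$, the increment $v_l-v_{l-1}$ lies in a ball of $V_l$ of radius $2^{m(L-l+1)+1}\eta$. By volume comparison, this ball has a $2^{l-L}\eta$-net of logarithmic size at most $Cm(L-l+1)\dim V_l$. Sums of points from these nets, over $l=0,\dots,L$, approximate every $f$ within $3\eta$. The logarithmic sizes add up to at most $Cm^{d+1}N2^{Ld}$. ∎

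### B.2 Sparse Approximation

**Lemma B.2.** *We have*

$$H_N(C\eta)\le C(\log n)^4\big[N(N/\eta)^{d/s}+N^{1+d/s}\eta^{-2}\big].$$

*Proof.* Let $l_0$ and $L$ be the first nonnegative integers with $N2^{-l_0s}\le1$ and $N2^{-Ls}\le\eta$. Then $2^{l_0s}\asymp N$, $2^{Ls}\asymp N/\eta\le n^2$, and $l_0\le L\le C\log n$.

On each cube $\Gamma$ of side $2^{-l}$, write $\Pi_lg$ as a polynomial in $2^l(z-z_\Gamma)$. Its coefficients are bounded by $C$. Round them to multiples of $n^{-2}$ and call the result $g_l$. For $l\le L$ we still have $\|g-g_l\|_1\le C2^{-ls}$. Define

$$a_{\Gamma,g}(z,y):=\mathbf 1_\Gamma(z)\big[k_N(y-g_l(z))-k_N(y-g_{l-1}(z))\big],\qquad l_0\le l\le L,$$

omitting the second term when $l=l_0$. At each level there are at most $n^C$ distinct functions of this form. Let $f_l:=\int\sum_\Gamma a_{\Gamma,g}\,d\mu(g)$, with the sum over cubes of side $2^{-l}$. By telescoping and (2),

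$$\Big\|f_{N,\mu}-\sum_{l=l_0}^Lf_l\Big\|_1\le CN2^{-Ls}\le C\eta.$$

Norms are equivalent on polynomials of fixed degree. For $l>l_0$ this gives

$$\|a_{\Gamma,g}\|_2\le\|Dk_N\|_2\,\|g_l-g_{l-1}\|_{L^2(\Gamma)}\le CN^{3/2}2^{ld/2}\|g_l-g_{l-1}\|_{L^1(\Gamma)}.$$

Consequently,

$$\sum_\Gamma\|a_{\Gamma,g}\|_2\le\Lambda_l:=CN^{3/2}2^{l(d/2-s)}.$$

This also holds at $l=l_0$, where the sum is at most $CN^{1/2}2^{l_0d/2}$. Thus, whatever $\mu$ is, $f_l$ lies in the convex hull of zero and the at most $n^C$ functions $\Lambda_la_{\Gamma,g}/\|a_{\Gamma,g}\|_2$ with $a_{\Gamma,g}\neq0$.

By Lemma D.1, this hull has an $\eta/(L+1)$-net in $L^2$ of logarithmic size at most $C\lceil\Lambda_l^2(L+1)^2/\eta^2\rceil\log n$. Since $\Lambda_l$ is monotone in $l$,

$$\Lambda_l^2\le\Lambda_{l_0}^2+\Lambda_L^2\le C\big[N^{1+d/s}+\eta^2N(N/\eta)^{d/s}\big].$$

Sum over the levels and use $\|\cdot\|_1\le\sqrt{2\pi}\,\|\cdot\|_2$. ∎

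## C Proofs

### C.1 Proof of Lemma 2.1

We have $T(u,z)-(1-u)y=\int_u^1(Q(v\mid z)-y)\,dv\le S(z,y)$, with equality when $y$ is a $u$-quantile. Hence

$$S(z,y)=\max_{u\in[0,1]}\{T(u,z)-(1-u)y\},\qquad T(u,z)=\min_{y\in[-1,1]}\{S(z,y)+(1-u)y\}.$$

Maximization and partial minimization preserve convexity, which proves the equivalence. Under structural convexity, $S(z,y)=\int(g(z)-y)_+\,d\mu(g)$ is jointly convex. The bounds $|g(z)|\le1$ and $|g(z)-g(\tilde z)|\le\|z-\tilde z\|$ pass to every quantile. ∎

### C.2 Proof of Proposition 2.2

The construction is suggested by the formula for second derivatives of quantiles in Gourieroux et al. (2000). Dispersion of slopes moves curvature between quantile levels.

Let $A(u):=D_z^2Q(u\mid z_0)$. By the hypotheses and compactness, there are $\lambda,\tau>0$ such that $A(u)\succeq\lambda I$ outside $[\tau,1-\tau]$ and

$$B(u):=\int_u^1(A(v)-\lambda I)\,dv$$

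is positive definite on $[0,1)$. Choose $\zeta\in C_c^\infty(0,1)$ with values in $[0,1]$ that is nondecreasing on $[0,\tau]$, equals one on $[\tau,1-\tau]$, and satisfies $|D_u(\zeta^2)|\,\|B\|\le\lambda/2$ on $[1-\tau,1]$. This is possible because $\|B(u)\|=O(1-u)$ and $1/(1-u)$ is not integrable. Then $P:=\zeta^2B$ satisfies

$$A+D_uP=(1-\zeta^2)A+\zeta^2\lambda I+D_u(\zeta^2)B\succeq(\lambda/2)I.\tag{6}$$

Let $(U,e)$ be uniform on $[0,1]\times\{-1,1\}^d$. With $x=z-z_0$, put

$$p(z,u,e):=Q(u\mid z)+\sqrt{D_uQ(u\mid z_0)}\,\zeta(u)\,x'B(u)^{1/2}e+\tfrac12x'D_uP(u)x.$$

For small $x$, this function has a positive derivative in $u$ and equals $Q(u\mid z)$ near $u=0$ and $u=1$. Let $G(\cdot\mid z)$ be the distribution function of $p(z,U,e)$. Then $G-F$ is smooth and has compact support in $y$. For any smooth $\phi$, Taylor expansion and $\mathbb E[e]=0$, $\mathbb E[ee']=I$ give

$$\mathbb E\phi(p(z,U,e))-\mathbb E\phi(Q(U\mid z))=\frac12\int_0^1D_u\big[D\phi(Q(u\mid z_0))\,x'P(u)x\big]du+O(\|x\|^3).$$

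The integral vanishes, and the left side equals $-\int D\phi\,(G-F)\,dy$. As $\phi$ is arbitrary, the $z$-derivatives of $G-F$ of order at most two vanish at $z_0$ for every $y$. Therefore $\sup_y|G-F|=O(\|x\|^3)$.

Define $g(z,u,e):=Q(G(p(z,u,e)\mid z)\mid z)$. For each $z$, the variable $g(z,U,e)$ has quantile function $Q(\cdot\mid z)$. The function $g$ is smooth, and $g-p=O(\|x\|^3)$ because $p=Q(F(p\mid z)\mid z)$. Its Hessian at $z_0$ is therefore the matrix in (6). By compactness, $g(\cdot,u,e)$ is convex on a ball that does not depend on $(u,e)$. ∎

### C.3 Proof of Theorem 4.1 (i)

*Step 1: one frequency band.* Let $f_*=f_{N,\mu}$ and $\nu=P_Z\otimes dy$. The mean of $\Delta_n(f,t)$ is $\Delta(f,t):=\int t\,(f_*-f)\,d\nu$. Its summands are bounded by $2\|k_N\|_1$, and there are at most $|\mathcal N_N|^3$ pairs $(f,t)$. By Hoeffding's inequality, $\xi:=\max|\Delta_n-\Delta|$ has mean at most $C\sqrt{H_N(\eta_N)/n}$. If the net is a single point, then $t=0$ and $\xi=0$.

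Take $f^\circ\in\mathcal N_N$ within $\eta_N$ of $f_*$, and let $t^\circ=\operatorname{sign}(f^\circ-\hat f_N)$. The definition of $\hat f_N$ gives

$$\|\hat f_N-f^\circ\|_{L^1(\nu)}=\Delta(\hat f_N,t^\circ)-\Delta(f^\circ,t^\circ)\le2\max_t|\Delta_n(f^\circ,t)|+2\xi\le2\|f^\circ-f_*\|_{L^1(\nu)}+4\xi.$$

By Assumption DN,

$$N^{-1}\mathbb E\|\hat f_N-f_*\|_1\le Ce_N,\qquad e_N:=N^{-1}\inf_{\eta\ge1/n}\Big\{\eta+\sqrt{H_N(\eta)/n}\Big\}.$$

Combining this with (1), (3), and the definition of $\hat\mu$ yields

$$\mathbb E\|\hat Q_n-Q\|_1\le C\sum_{N\le n}e_N+C/n.\tag{7}$$

*Step 2: from entropy to risk.* Since $\mathcal F_N$ has bounded diameter, $e_N\le C/N$. Suppose that $H_N(C\eta)\le\sum_{j=1}^2A_j\eta^{-q_j}$ on $[1/n,1]$, with $A_j\ge1$ and $q_j\ge0$. Then

$$e_N\le CN^{-1}\sum_j(A_j/n)^{1/(2+q_j)}.\tag{8}$$

To see this, take $\eta$ equal to the larger summand, or use $e_N\le C/N$ if that summand exceeds one. The term $N(N/\eta)^{d/s}$ common to Lemmas B.1 and B.2 contributes $(Nn)^{-\alpha}$ to (8).

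*Step 3: low frequencies.* Apply Lemma B.1 with $m=\lceil2s\rceil$, and let $\alpha_1:=m/(2m+d)>\alpha$. Then

$$e_N\le C(Nn)^{-\alpha}+C(N^{1+d}/n)^{\alpha_1}.$$

Choose $\vartheta>0$ with $(1-(1+d)\vartheta)\alpha_1>\alpha$. Since $N$ is dyadic, $\sum_{N\le n^\vartheta}e_N\le Cn^{-\alpha}$.

*Step 4: high frequencies.* Apply Lemma B.1 with $m=\lceil s+\log n\rceil$, so that $\eta^{-d/m}\le e^d$. Apply Lemma B.2 as well, and take the best of the available bounds:

$$e_N\le C(\log n)^C\Big[(Nn)^{-\alpha}+\min\big\{N^{(d-1)/2}n^{-1/2},\ N^{(d/s-3)/4}n^{-1/4},\ N^{-1}\big\}\Big].$$

For $N>n^\vartheta$, the first term in brackets is at most $n^{-\alpha(1+\vartheta)}$.

If $d\le3s$, the first entry of the minimum is nondecreasing in $N$ and the second is nonincreasing. Both equal $n^{-\gamma}$ at $N=n^{1/(2d+1-d/s)}$, so the minimum is at most $n^{-\gamma}$.

If $d>3s$, the second entry is increasing and meets the third at $N=n^{s/(s+d)}$. The minimum is then at most $n^{-s/(s+d)}$, and $s/(s+d)>\alpha$.

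There are $O(\log n)$ bands. In either case, those with $N>n^\vartheta$ contribute at most $Cn^{-\alpha}+C(\log n)^Cn^{-\gamma}$ to (7). ∎

### C.4 Proof of Theorem 4.1 (ii)

Subtracting $g_0(Z)$ from $Y$ and rescaling changes the loss by a constant factor. By Assumption HB, we may therefore use any random smooth functions whose $C^s$ norms are bounded by a constant.

Let $h=1/m$ for an integer $m$, and tile $\mathcal Z$ by cubes $\Gamma$ of side $h$. Fix $\chi\in C_c^\infty((-1/2,1/2)^d)$ with values in $[0,1]$ and equal to one near zero. Put $\chi_\Gamma(z):=\chi((z-z_\Gamma)/h)$. Every sum $h^s\sum_\Gamma\pm\chi_\Gamma$ has $C^s$ norm at most $C$.

For the bound $n^{-\alpha}$, take $g=A+h^s\sum_\Gamma\omega_\Gamma\chi_\Gamma$, where the $\omega_\Gamma$ are fixed signs and $A$ has density $\cos^2(\pi a/2)$ on $[-1,1]$. Flipping one sign changes $F$ by at least $ch^{s+d}$ in $L^1(\Gamma\times\mathbb R)$. The square root of the density of $A$ is Lipschitz, so the squared Hellinger distance is at most $Ch^{2s+d}$. Lemma D.2 with $h\asymp n^{-1/(2s+d)}$ gives $R_n\ge cn^{-\alpha}$. It remains to prove the bound $n^{-\gamma}$.

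*Step 1: the models.* Let $\delta=1/\lceil m^s\rceil$ and $\beta=1/\lceil m^{s-1}\rceil$, so that $\delta\asymp h^s\asymp\beta h$. Tile a second copy of $[0,1]^d$, the space of slopes, by cubes $J$ of side $\beta$. Consider the indices $\tau=(\Gamma,j,J)$ with $j\in\{0,\dots,\delta^{-1}-1\}$. Their number is

$$K=h^{-d}\delta^{-1}\beta^{-d}\asymp\delta^{-1-d}.$$

Fix a nonzero $\Psi\in C_c^\infty(0,1)$ such that $\psi:=D^d\Psi$ satisfies $|\psi|\le1$. For $\omega\in\mathbb R^K$, put

$$\theta_\Gamma(a,b):=\sum_{j,J}\omega_{\Gamma,j,J}\,\psi(a/\delta-j)\,\mathbf 1_J(b).$$

The summands have disjoint supports in $[0,1]^{1+d}$. Let $(A,B)$ be uniform on $[-2d-2,2d+2]\times[0,1]^d$, with density $p_0$. For $\omega\in[-1,1]^K$, draw signs $e_\Gamma$ that are independent given $(A,B)$ and have conditional means $\theta_\Gamma(A+B'z_\Gamma,B)$. Set

$$g(z):=A+B'z+\delta\sum_\Gamma e_\Gamma\chi_\Gamma(z).$$

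Then $\|g\|_{C^s}\le C$. Let $F_\omega$ and $f_\omega$ be the conditional distribution function and density of $Y$.

The pair $(A+B'z_\Gamma,B)$ has density $p_0$ on the support of $\theta_\Gamma$. For $z=z_\Gamma+x\in\Gamma$, it follows that

$$(F_\omega-F_0)(y\mid z)=-\frac{p_0}2\int_{y-\delta\chi_\Gamma(z)}^{y+\delta\chi_\Gamma(z)}\mathcal R\theta_\Gamma(t,x)\,dt,\qquad\mathcal R\theta(t,x):=\int\theta(t-b'x,b)\,db.\tag{9}$$

Write the right side as $\sum_\tau\omega_\tau v_\tau(z,y)$. It vanishes outside $\Omega:=\mathcal Z\times[-1-d/2,2+d/2]$, and $f_0=p_0$ on $\Omega$.

*Step 2: an $L^2$ bound.* Let $\tilde\theta(\xi,b)$ be the Fourier transform of $\theta$ in $a$. The transform of $\mathcal R\theta$ in $t$ is $\int e^{-i\xi b'x}\tilde\theta(\xi,b)\,db$. Plancherel's theorem in $t$ and then in $x$ gives

$$\|\mathcal R\theta\|_{L^2(\mathbb R^{1+d})}^2=(2\pi)^{d-1}\iint|\xi|^{-d}\,|\tilde\theta(\xi,b)|^2\,db\,d\xi.$$

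We have $\theta_\Gamma=\delta^dD_a^d\Theta_\Gamma$, where $\Theta_\Gamma$ is defined with $\Psi$ in place of $\psi$. By the Cauchy–Schwarz inequality,

$$\|\mathcal R\theta_\Gamma\|_2^2\le C\delta^d\|\theta_\Gamma\|_2\|\Theta_\Gamma\|_2\le C\delta^{d+1}\beta^d\sum_{j,J}\omega_{\Gamma,j,J}^2.$$

Put $\varrho:=\delta\beta^{d/2}$. The integral in (9) is over an interval of length at most $2\delta$, so Young's inequality gives

$$\Big\|\sum_\tau\omega_\tau v_\tau\Big\|_2\le C\varrho\,\|\omega\|/\sqrt K\qquad(\omega\in\mathbb R^K).\tag{10}$$

Differentiating (9) in $y$ gives $\|f_\omega-f_0\|_2^2\le C\beta^d$ for $\omega\in\{-1,1\}^K$. Since $f_0=p_0$ on $\Omega$, bounding Kullback–Leibler divergence by chi-square divergence shows that the sample laws satisfy

$$\mathrm{KL}(P_\omega^n\,\|\,P_0^n)\le Cn\beta^d.\tag{11}$$

*Step 3: the size of the perturbation.* With $W_a(t):=\int_{t-a}^{t+a}\psi$,

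$$v_\tau(z,y)=-\frac{p_0\delta}2\,\mathbf 1_\Gamma(z)\int_JW_{\chi_\Gamma(z)}\Big(\frac{y-b'x}\delta-j\Big)\,db.$$

Hence $|v_\tau|\le C\delta\beta^d$. As $b$ ranges over $J$, the value $b'x$ varies by at most $d\beta h\le C\delta$. For given $(z,y)$ and $J$, only a bounded number of indices $j$ therefore contribute. It follows that $\sum_\tau v_\tau^2\le C\varrho^2$ everywhere.

The function $W_1$ is continuous and not identically zero, so it is bounded away from zero with constant sign on some interval. If $\|x\|\le ch$ with $c$ small, then $\chi_\Gamma(z)=1$ and $b'x/\delta$ varies over $J$ by less than half the length of that interval. Thus $|v_\tau|\ge c\delta\beta^d$ on a set of measure at least $ch^d\delta$. Summing over $\tau$ gives $\int\sum_\tau v_\tau^2\ge c\varrho^2$.

Now let $\omega$ be uniform on $\{-1,1\}^K$. Khintchine's inequality and the last two bounds give

$$\mathbb E\Big\|\sum_\tau\omega_\tau v_\tau\Big\|_1\ge c\int\Big(\sum_\tau v_\tau^2\Big)^{1/2}\ge\frac c\varrho\int\sum_\tau v_\tau^2\ge c\varrho.\tag{12}$$

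*Step 4: testing.* For a fixed $G\in L^1(\Omega)$, let $\Phi_G(\omega):=\|F_0+\sum_\tau\omega_\tau v_\tau-G\|_{L^1(\Omega)}$. By symmetry of $\omega$, the triangle inequality, and (12), $\mathbb E\Phi_G\ge c\varrho$. The function $\Phi_G$ is convex and, by (10), is $C\varrho/\sqrt K$-Lipschitz. Lemma D.3 gives constants $c_1,c_2>0$ such that

$$\mathbb P(\Phi_G(\omega)\le c_1\varrho)\le Ce^{-c_2K}\quad\text{for every }G.$$

Let $\hat F$ be any estimator and $E:=\{\Phi_{\hat F}(\omega)\le c_1\varrho\}$. Let $\mathbb P_1$ be the joint law of $\omega$ and a sample from $P_\omega^n$. Let $\mathbb P_0$ be the joint law when the sample is drawn from $P_0^n$ independently of $\omega$. Then $\mathbb P_0(E)\le Ce^{-c_2K}$. The data processing inequality and (11) imply

$$\mathbb P_1(E)\,(c_2K-\log C)\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2\le Cn\beta^d+\log2.$$

Since $K/\beta^d\asymp m^{(2d+1)s-d}$, the choice $m=\lceil C_1n^{1/((2d+1)s-d)}\rceil$ with $C_1$ large makes $\mathbb P_1(E)\le1/2$. The maximal risk is therefore at least

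$$c_1\varrho/2\asymp m^{-((d+2)s-d)/2}\asymp n^{-\gamma}.\qquad∎$$

### C.5 Proof of Corollary 4.2

Direct calculation shows that $\alpha-\gamma$ has the sign of

$$q(s):=2(d-1)s^2-d(d+2)s+d^2.$$

For $d=1$, this is negative for all $s\ge1$. For $d\ge2$, it is a convex quadratic with larger root $s_*(d)$, and it satisfies $q(1)=-2$ and $q(3)=-2(d-3)^2$. When $\gamma>\alpha$, the logarithmic term in Theorem 4.1 is $o(n^{-\alpha})$. The claims follow from that theorem and Example 1. ∎

### C.6 Proof of Theorem 4.3

Condition on $Z_1,\dots,Z_n$. Write

$$\|G\|_n^2:=\frac1n\sum_i\int_{-1}^1G(y\mid Z_i)^2dy,\qquad\nu_n(f):=\frac1n\sum_i\big(f(Z_i,Y_i)-\mathbb E[f(Z_i,Y_i)\mid Z_i]\big).$$

*Step 1: a basic inequality.* Any distribution function $G$ on $[-1,1]$ with quantile function $G^{-1}$ satisfies

$$2\int_0^1\rho_u(y-G^{-1}(u))\,du=\int(G(t)-\mathbf 1\{y\le t\})^2dt$$

(Gneiting and Ranjan (2011)). The distribution function $\hat F$ of $\hat Q_n^{\rm LP}$ therefore minimizes the sample average $L_n$ of the right side. For a conditional distribution $G$ on $[-1,1]$, let $f_G:=S_F-S_G$, so that $f_G(z,y)=\int_y^1(G-F)(t\mid z)\,dt$. Expanding the square gives

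$$L_n(G)-L_n(F)=\|G-F\|_n^2-2\nu_n(f_G).$$

Let $\mathcal H_t$ be the set of $f_G$ such that $S_G$ is convex and 2-Lipschitz and $\|G-F\|_n\le t$. If $\|\hat F-F\|_n>t$, some mixture $G$ of $F$ and $\hat F$ has $\|G-F\|_n=t$ and, by convexity, $L_n(G)\le L_n(F)$. By Lemma 2.1, $f_G\in\mathcal H_t$. Markov's inequality gives

$$\mathbb P(\|\hat F-F\|_n>t)\le2t^{-2}\,\mathbb E\sup_{\mathcal H_t}|\nu_n|.\tag{13}$$

*Step 2: the empirical process.* Let $t\le1$. Let $I_j$ denote linear interpolation in $y$ on $[-1,1]$ with mesh $\delta_j=2^{1-j}$, and put $I_{-1}=0$. Choose $j_*$ with $\delta_{j_*}\asymp t$, and decompose $f\in\mathcal H_t$ as

$$f=\sum_{j=0}^{j_*}(I_j-I_{j-1})f+(f-I_{j_*}f).$$

The $y$-derivative of each term is an orthogonal projection of $D_yf=F-G$ and is bounded by 2. The $j$th term vanishes at an endpoint of every mesh interval of length $\delta_j$; for $j=0$ this uses $f(z,1)=0$. Its supremum norm is therefore at most $C\delta_j$. By the Poincaré inequality and the density bound, its root mean square is at most $C\delta_jt$. The last term obeys the same bounds with $j=j_*$.

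The $j$th term is determined by the $2^j+1$ convex functions $S_G(\cdot,y)$ at the nodes. By Lemma D.4, its entropy in supremum norm is at most $C\delta_j^{-1}\eta^{-d/2}$. The last term has entropy at most $C\eta^{-(d+1)/2}$. Put $\ell=\log(e/t)$. Lemma D.5 bounds the expected suprema, up to constants, as follows.

| | $j$th term | last term |
|---|---|---|
| $d=1$ | $n^{-1/2}\delta_j^{1/4}t^{3/4}+n^{-1}\delta_j^{-1/2}$ | $n^{-1/2}t+n^{-1}\ell$ |
| $d=2$ | $n^{-1/2}t^{1/2}+n^{-1}\delta_j^{-1}\ell$ | $n^{-1/2}t^{1/2}+n^{-1}t^{-1}$ |

Summing over $j$,

$$\mathbb E\sup_{\mathcal H_t}|\nu_n|\le C\big(n^{-1/2}t^{1-d/4}+n^{-1}t^{-d/2}\big)\ell^{\,d-1}.$$

Let $t_n$ be the rate in the theorem. For $t_n\le t\le1$, the probability in (13) is at most $C(t_n/t)^{1+d/4}$. Since $\|\hat F-F\|_n\le\sqrt2$, integration gives $\mathbb E\|\hat F-F\|_n\le Ct_n$.

*Step 3: leaving the design points.* The function $z\mapsto\int_0^1|\hat Q_n^{\rm LP}-Q|\,du$ is 2-Lipschitz, and its sample average is at most $\sqrt2\,\|\hat F-F\|_n$. Its $P_Z$-integral exceeds that average by at most twice the 1-Wasserstein distance between $P_Z$ and its empirical measure. For $d\le2$, this distance has mean at most $Cn^{-1/2}\log n$ (Fournier and Guillin (2015), Theorem 1). Assumption DN completes the proof. ∎

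### C.7 Proof of Theorem 4.4

Let $m(z)=\|z\|^2/(8d)$, so that $0\le m\le1/8$ and $\|Dm\|\le1/4$. Start from the model in which $Y$ given $Z=z$ is uniform on $[m(z)-1/2,m(z)+1/2]$. On this support,

$$S_0(z,y)=\tfrac12\big(m(z)+\tfrac12-y\big)^2.$$

Its Hessian is positive definite for $y<m(z)+1/2$, and uniformly so on the box $\mathcal Z\times[0,1/4]$.

Tile the box by cubes of side $h$ with lower corners $t_k$, where $1/(4h)$ is an integer. Fix a nonzero $\varphi\in C_c^\infty((0,1)^{d+1})$. For signs $\omega_k$, put

$$S_\omega(z,y):=S_0(z,y)+c_0h^2\sum_k\omega_k\,\varphi\big(((z,y)-t_k)/h\big).$$

The perturbation has second derivatives of size $O(c_0)$. For a small constant $c_0$, the function $S_\omega$ is convex and its Hessian remains positive definite on the box. Also, $F_\omega:=1+D_yS_\omega$ is a conditional distribution function with the original support and with density $f_\omega\in[1/2,3/2]$ there. Its quantile function is smooth and satisfies $\|D_zQ_\omega\|=\|D_zF_\omega\|/f_\omega\le1$. Thus $Q_\omega\in\mathcal Q^{\rm TC}$ by Lemma 2.1.

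The extreme quantile curves are $m\pm1/2$. By the minimization formula in Appendix C.1, $D_z^2T(u,z)$ is a Schur complement of the Hessian of $S_\omega$ at $(z,Q_\omega(u\mid z))$. It is therefore positive definite for $0<u<1$, and $T(0,\cdot)=m$. Hence $Q_\omega\in\mathcal Q^{\rm loc}$.

Flipping one sign changes $F_\omega$ on one cube, by at least $ch^{d+2}$ in $L^1$. The squared Hellinger distance is at most $Ch^{d+1}$. There are $h^{-d-1}/4$ cubes, so Lemma D.2 with $h\asymp n^{-1/(d+1)}$ gives a risk of at least $ch$. ∎

## D Useful Lemmas

**Lemma D.1** (Maurey; see Pisier (1981))**.** *Consider $p$ points of norm at most $\Lambda$ in a Hilbert space. Every point of their convex hull is within $\Lambda/\sqrt k$ of one of the at most $p^k$ averages of $k$ of them, with repetition allowed.*

**Lemma D.2** (Assouad; see Tsybakov (2009), Theorem 2.12)**.** *Let $F_\omega$, $\omega\in\{-1,1\}^K$, be conditional distribution functions, and let $\Omega_1,\dots,\Omega_K\subset\mathcal Z\times\mathbb R$ be disjoint. Suppose that the restriction of $F_\omega$ to $\Omega_k$ depends only on $\omega_k$ and that its two versions are at least $a$ apart in $L^1(\Omega_k)$. If flipping any one sign changes the law of $(Y,Z)$ by at most $1/n$ in squared Hellinger distance, then every estimator has maximal risk at least $cKa$.*

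**Lemma D.3** (Talagrand (1996))**.** *If $\Phi:\mathbb R^K\to\mathbb R$ is convex and $\Lambda$-Lipschitz and $\omega$ is uniform on $\{-1,1\}^K$, then $\mathbb P(|\Phi(\omega)-\mathbb E\Phi(\omega)|\ge t)\le Ce^{-ct^2/\Lambda^2}$, with absolute constants.*

**Lemma D.4** (Bronshtein (1976))**.** *The convex functions on a fixed box in $\mathbb R^k$ that obey a fixed uniform bound and a fixed Lipschitz bound have an $\eta$-net in supremum norm of logarithmic size at most $C\eta^{-k/2}$.*

**Lemma D.5.** *Let $0<q<2$ and $0<v\le b$. Suppose that every $f\in\mathcal H$ satisfies $\|f\|_\infty\le b$ and $n^{-1}\sum_i\mathbb E[f(Z_i,Y_i)^2\mid Z_i]\le v^2$. Suppose also that, for each $\eta\le b$, $\mathcal H$ has an $\eta$-net $\mathcal N\subset\mathcal H$ in supremum norm with $\log(2|\mathcal N|)\le A\eta^{-q}$. Then, conditionally on the covariates,*

$$\mathbb E\sup_{\mathcal H}|\nu_n|\le C_q\Big(\sqrt{A/n}\;v^{1-q/2}+\frac An\int_v^{2b}\eta^{-q}\,d\eta\Big).$$

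*Proof.* Chain from zero through nets at radii $\eta=b2^{-k}$, $k\ge0$. A link at radius $\eta$ has supremum norm at most $3\eta$ and root mean square at most $2v$. The logarithm of twice the number of links is at most $2A\eta^{-q}$. For $\eta\ge v$, Bernstein's inequality bounds their expected maximum by $C(v\sqrt{A\eta^{-q}/n}+A\eta^{1-q}/n)$. For $\eta<v$, Hoeffding's inequality bounds it by $C\eta\sqrt{A\eta^{-q}/n}$. Summing over $k$ proves the claim. ∎
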